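# The Trade-off between Privacy and Laziness in Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online convex optimization against an oblivious adversary when the learner must be $(\varepsilon,\delta)$-differentially private and may change its decision only $S$ times in $T$ rounds. Limiting switches has been a main tool for achieving privacy. We show that the two requirements also conflict. For $1$-Lipschitz convex losses on the Euclidean unit ball of $\mathbb R^d$, with $\varepsilon\le1$, $0<\delta\le\varepsilon/T$ and $d\le S\le\varepsilon T/d$, the minimax regret is

$$\widetilde\Theta\left(\sqrt T+\frac{\sqrt d\,T}{S}+\Big(\frac{\sqrt d\,T^2}{\varepsilon S}\Big)^{1/3}\right).$$

If $T\ge d^3/\varepsilon^4$, this holds for every $S\ge d$. Regret $\widetilde O(\sqrt T)$ then takes $\widetilde\Theta(\sqrt{dT}/\varepsilon)$ switches, although $\widetilde O(\sqrt{dT})$ suffice without privacy.

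The algorithm works for every convex body and every norm. For constant $\varepsilon$ and $d\le S\le(\varepsilon T)^{2/3}$ it is optimal up to logarithms in each of them, and a vector balancing constant takes the place of $\sqrt d$. We make no claim about running time.

## 1 Introduction

In online convex optimization (OCO), a learner picks points $x_1,\dots,x_T$ in a convex body $\mathcal K\subset\mathbb R^d$. After picking $x_t$ it sees a convex Lipschitz loss $l_t$. Its regret is its total loss minus that of the best fixed point. We assume that the losses are fixed in advance. The rates in this section are for unit diameter and unit Lipschitz constant.

**Lazy OCO.** A lazy learner changes its point at most $S$ times in expectation. Sherman and Koren (2021) proved a regret lower bound of $\Omega(T/S)$. Agarwal, Kale, Singh and Thakurta (2023b) obtained regret $\widetilde O(\sqrt T+\sqrt d\,T/S)$ without smoothness. They applied the shrinking dartboard of Geulen et al. (2010) to a strongly log-concave Gibbs measure.

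**Differentially private OCO.** A private learner's sequence of points must reveal little about any one loss (Jain et al., 2012). Kairouz et al. (2021) obtained regret $\widetilde O(d^{1/4}\sqrt{T/\varepsilon})$. Asi et al. (2023) proposed to save privacy by switching rarely, and Agarwal et al. (2023a,b) developed this approach for OCO. Asi et al. (2024) state the rate $\widetilde O(\sqrt T+\sqrt d\,T^{1/3}/\varepsilon^{2/3})$ (see Remark 4.7). They also prove a $T^{1/3}/\varepsilon^{2/3}$ lower bound for a restricted family of low-switching experts algorithms. Most recently, Asi et al. (2026) obtained $\widetilde O(\sqrt T+1/\varepsilon)$ for experts and $\widetilde O(d^2\sqrt T+d^5/\varepsilon)$ for OCO by moving freely within a small pool of points.

**Private and lazy OCO.** These results leave open what a learner can achieve when it needs both properties. Theorem 4.5 answers this up to logarithms, including the dependence on $d$, provided that $\delta\le\varepsilon/T$ and either $S\le\varepsilon T/d$ or $T\ge d^3/\varepsilon^4$. Table 1 shows the regimes.

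| Budget | Known upper bound without privacy | Minimax regret with privacy (this paper) |
|---|---|---|
| $S\le d$ | $T/\sqrt S$ | $T/\sqrt S$ |
| $d\le S\le\sqrt{\varepsilon dT}$ | $\sqrt d\,T/S$ | $\sqrt d\,T/S$ |
| $\sqrt{\varepsilon dT}\le S\le\sqrt{dT}$ | $\sqrt d\,T/S$ | $d^{1/6}T^{2/3}(\varepsilon S)^{-1/3}$ |
| $\sqrt{dT}\le S\le\sqrt{dT}/\varepsilon$ | $\sqrt T$ | $d^{1/6}T^{2/3}(\varepsilon S)^{-1/3}$ |
| $S\ge\sqrt{dT}/\varepsilon$ | $\sqrt T$ | $\sqrt T$ |

*Table 1: Rates on the Euclidean ball, up to logarithms, for $T\ge d^3/\varepsilon^4$ and $0<\delta\le\varepsilon/T$. In the middle column, the first entry comes from batching and the others from Agarwal et al. (2023b).*

The conflict has a simple cause. A lazy learner does well by spending its switches in response to the latest losses. The switches of a private learner can have correlation only $O(\varepsilon B)$ with the last $B$ losses, so most of them are wasted.

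The lower bound holds for all private learners and all budgets, and already for two experts. It shows that the $T^{1/3}/\varepsilon^{2/3}$ barrier applies to *every* learner with at most $\varepsilon T$ switches. At $\varepsilon=T^{-1/2}$ it shows that the optimal regret of Asi et al. (2026) requires $\widetilde\Omega(T)$ switches.

**Other geometries.** Our upper bound holds for every body and norm, with a Gaussian width in place of $\sqrt d$. It is tight for all $\ell_p$ balls with their own norm when $d\le S\le\varepsilon T/d$. For constant $\varepsilon$ and $d\le S\le(\varepsilon T)^{2/3}$ it is tight in every geometry (Theorem 4.8). For offline private optimization, Gaussian width bounds are due to Talwar et al. (2014) and Gibbs samplers for general norms to Gopi et al. (2023).

We do not determine the Euclidean rate in general when both $S>\varepsilon T/d$ and $T<d^3/\varepsilon^4$.

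## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm and $D_\alpha$ for the Rényi divergence of order $\alpha>1$. The Gaussian width of a set $Q$ is $w(Q)=\mathbb E\sup_{x\in Q}\langle Z,x\rangle$, where $Z\sim N(0,I_d)$. The letters $c,C$ denote positive universal constants. A tilde hides polylogarithmic factors in $d$, $T$ and $1/\delta$.

**Problem setting.** Let $\mathcal K\subset\mathbb R^d$ be compact and convex with nonempty interior. Let $\|\cdot\|$ be a norm whose dual unit ball is $\mathcal G$.

**Assumption 2.1.** The losses $l_1,\dots,l_T:\mathcal K\to\mathbb R$ are fixed in advance, convex, and $1$-Lipschitz for $\|\cdot\|$. Moreover $T\ge2$, $S\in\{1,\dots,T\}$, $0<\varepsilon\le1$ and $0<\delta\le\varepsilon/T$.

The regret of a learner is $\mathcal R_T=\mathbb E\sum_tl_t(x_t)-\min_{x\in\mathcal K}\sum_tl_t(x)$. The learner is *$S$-lazy* if $\mathbb E\,\#\{t:x_t\ne x_{t-1}\}\le S$ on every loss sequence. It is *$(\varepsilon,\delta)$-private* if

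$$\Pr(x_{1:T}\in E\mid l_{1:T})\le e^\varepsilon\Pr(x_{1:T}\in E\mid l'_{1:T})+\delta$$

for all measurable $E$ and all pairs of loss sequences that differ in one round.

Let $\mathcal R^\star$ be the infimum of the worst-case regret over learners with both properties. Let $V_n$ be the minimax regret for $n$ rounds with neither constraint. Finally, define

$$\Gamma=\inf\{w(A\mathcal K):A\text{ is invertible and }\|x\|\le|Ax|\text{ for all }x\}.$$

For the algorithm we change coordinates so that $\|\cdot\|\le|\cdot|$ and $w:=w(\mathcal K)\le2\Gamma$. The losses are then $1$-Lipschitz for $|\cdot|$ too, and "Lipschitz" refers to $|\cdot|$ unless we say otherwise. Comparison with a segment shows that the Euclidean diameter satisfies $D\le\sqrt{2\pi}\,w$.

## 3 Preliminary results for Gibbs measures

Gopi et al. (2022) and Agarwal et al. (2023b) sample from one regularized Gibbs measure. To obtain bounds in terms of $\Gamma$, we use a chain of such measures at decreasing temperatures. Recursions of this form appear in the Parisi formula for spin glasses and in the multilevel Gibbs measures of Asadi and Abbe (2020).

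Fix a stability parameter $\nu\in(0,1)$. Put $j_0=\lceil\log_4(d+1)\rceil$, $\Lambda=j_0+1$ and $\eta=\nu/\sqrt\Lambda$. For $j\ge1$ let

$$\eta_j=\eta\,2^{-(j-j_0)_+},\qquad\gamma_j=16^{-j}w,\qquad\beta_j=\eta_j/\gamma_j,\qquad\tau_j=\eta_j\gamma_j.$$

These parameters satisfy

$$\sum_j\beta_j\tau_j\le\nu^2,\qquad\tau_j/32\le\tau_{j+1}\le\tau_j/16.\tag{3.1}$$

The depth $J$ is fixed in Lemma C.1. It does not depend on the losses and does not enter our bounds.

Let $U:\mathcal K\to\mathbb R$ be bounded and measurable, and extend it by $+\infty$ outside $\mathcal K$. Set $F^U_J=U$ and

$$F^U_{j-1}(y)=-\frac1{\beta_j}\log\int\exp\Big(-\beta_j\Big[F^U_j(x)+\frac{|x-y|^2}{2\tau_j}\Big]\Big)dx.\tag{3.2}$$

Fix $y_0\in\mathcal K$ and write $F(U)=F_0^U(y_0)$. Given $y_{j-1}$, draw $y_j$ with density proportional to the integrand of (3.2) at $y=y_{j-1}$. The path $(y_1,\dots,y_J)$ has a positive density $\mu^U$ on $(\mathbb R^d)^{J-1}\times\mathcal K$, with

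$$\log\mu^U=-\sum_{j=1}^J\beta_j\Big[F^U_j(y_j)-F^U_{j-1}(y_{j-1})+\frac{|y_j-y_{j-1}|^2}{2\tau_j}\Big].\tag{3.3}$$

To *play* a path means to play its endpoint $y_J$.

The next lemma extends two estimates of Agarwal et al. (2023b) from one level to the whole chain: their density ratio bound and the second-order bound in their privacy proof.

**Lemma 3.1 (Stability).** *Let $U$ and $U+g$ be bounded and convex on $\mathcal K$.*

*(a) If $g$ is $G$-Lipschitz, then $D_\alpha(\mu^{U+g}\|\mu^U)\le\alpha G^2\nu^2/2$.*

*(b) If $g$ is $1$-Lipschitz, $g'$ is $2$-Lipschitz, and $U+g'$ and $U+g+g'$ are also convex, then at every path*

$$\left|\log\frac{\mu^{U+g+g'}}{\mu^{U+g'}}-\log\frac{\mu^{U+g}}{\mu^U}\right|\le3\nu^2.$$

We also need a regularizer suited to $\|\cdot\|$. Its construction follows the martingale method of Pisier (1975), which Srebro et al. (2011) used for mirror descent.

**Lemma 3.2 (Regularizer).** *For every $n$ there is a convex $\Psi_n:\mathcal K\to[0,V_n]$ such that, for all $x,y\in\mathcal K$,*

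$$\Psi_n\Big(\frac{x+y}2\Big)\le\frac{\Psi_n(x)+\Psi_n(y)}2-\frac{\|x-y\|}2+\frac{V_n}n.$$

Divide the rounds into *blocks* of length $B$, and let $\underline t$ be the first round of the block containing $t$. Define

$$n=\lceil T/B\rceil,\qquad U_t=B\Psi_n+\sum_{i<t}l_i,\qquad\mu_t=\mu^{U_t}.$$

**Lemma 3.3 (Regret of the Gibbs measures).**

$$\sum_{t=1}^T\mathbb E_{\mu_{\underline t}}\,l_t(y_J)-\min_{x\in\mathcal K}\sum_{t=1}^Tl_t(x)\le3BV_n+\frac{32\Lambda^{3/2}w}\nu.$$

## 4 Algorithm and main result

We want $x_t$ to be distributed as the endpoint of a path from $\mu_{\underline t}$. Extra random switches can hide the ones that respond to the data, as in Asi et al. (2023). If each extra switch draws a new sample, however, each one costs privacy.

We therefore draw two samples per epoch and switch only between them. A linear form of importance resampling keeps the marginal law essentially exact. The selection probability is tracked with noise, so that repeated selections reveal little about it. Two earlier ideas are related: Asi et al. (2024) use a second sample to normalize density ratios, and Asi et al. (2026) move within a privately tracked pool.

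Suppose that $S\le\varepsilon T$, and choose an integer $1\le B\le T/S$. Let $\iota=\log(T/\delta)$, and let $c_0\le1/16$ be a small universal constant. Set

$$h=\Big\lceil\frac{2T}{SB}\Big\rceil,\quad M=hB,\quad\kappa=\frac{c_0}{\iota^2}\min\Big\{\frac1M,\frac\varepsilon h,\frac{\varepsilon^{2/3}}{T^{1/3}}\Big\},\quad\nu=\frac\kappa{4\iota},\quad k=\Big\lfloor\frac1{16\kappa M}\Big\rfloor.$$

A *phase* consists of $h$ blocks, and an *epoch* consists of $k$ phases. Thus

$$\frac{2T}S\le M\le\frac{3T}S,\qquad\frac1{32\kappa}\le kM\le\frac1{16\kappa}.\tag{4.1}$$

We complete the last epoch with zero losses.

**Algorithm 1 (Private lazy selection between two samples).** In an epoch that starts at round $s$:

1. Draw $Y^+,Y^-\sim\mu_s$ independently, and set $\hat\pi=1/2$.
2. Let $z_t(y)$ be $\log(\mu_{t+1}(y)/\mu_t(y))$ clipped to $[-\kappa,\kappa]$. As the losses arrive, compute
$$r_t(y)=\exp\sum_{s\le i<t}z_i(y),\qquad\pi_t=\frac{1+r_t(Y^+)-r_t(Y^-)}2.$$
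3. In each phase, let $t_1,\dots,t_h$ be the first rounds of its blocks, and let $t_{h+1}=t_1+M$. Write $\theta_b=\pi_{t_{b+1}}-\pi_{t_b}$ and $q_b^\pm=\frac1{8h}\mp\frac{\theta_b}2$.
   - Let $p^+$ be $\hat\pi$ clipped to $[1/4,3/4]$, and let $p^-=1-p^+$. Start the phase by playing $Y^\pm$ with probability $p^\pm$.
   - After block $b<h$, if the phase started at $Y^\pm$ and no move has been made in it, move to the other sample with probability $q_b^\pm/(p^\pm-\sum_{i<b}q_i^\pm)$.
   - At the end of the phase, add $\sum_{b\le h}\theta_b+\xi$ to $\hat\pi$, where $\xi\sim N(0,1/(128k\iota))$ is independent.

By (4.1), $|\log r_t|\le1/16$. Hence $|\pi_t-1/2|\le1/8$ and $|\theta_b|\le2\kappa B\le1/(8h)$. Given the samples and $\hat\pi$, the *itinerary* of a phase has the law

$$\begin{aligned}\Pr(\text{start at }Y^\pm,\text{ move after block }b)&=q_b^\pm\in\Big[\frac1{16h},\frac3{16h}\Big],\\ \Pr(\text{stay at }Y^\pm\text{ throughout})&=p^\pm-\sum_{b<h}q_b^\pm\ge\frac1{16}.\end{aligned}\tag{4.2}$$

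In particular, all probabilities in the algorithm are well defined.

**Theorem 4.1 (Regret bound).** *For $S\le\varepsilon T$ and $1\le B\le T/S$, Algorithm 1 satisfies*

$$\mathcal R_T\le3BV_{\lceil T/B\rceil}+C\Lambda^{3/2}\iota^3\,\Gamma\Big(\frac TS+\frac T{\varepsilon SB}+\frac{T^{1/3}}{\varepsilon^{2/3}}\Big).$$

**Lemma 4.2 (Switching bound).** *Algorithm 1 makes at most $S$ switches on every run.*

*Proof.* By (4.1), the $T$ rounds meet at most $\lceil S/2\rceil$ phases. There is at most one switch inside each phase and at most one between consecutive phases. The total is at most $2\lceil S/2\rceil-1\le S$. ∎

**Theorem 4.3 (Privacy).** *For $S\le\varepsilon T$ and $1\le B\le T/S$, Algorithm 1 is $(\varepsilon,\delta)$-private.*

For the lower bound, say that $\mathcal K$ has an *$(m,a)$-cube* if there are $g_1,\dots,g_m\in\mathcal G$ such that $\{(\langle g_i,x\rangle)_{i\le m}:x\in\mathcal K\}$ contains a translate of $[-a,a]^m$.

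**Theorem 4.4 (Lower bound).** *If $\mathcal K$ has an $(m,a)$-cube with $m\le T$, then for all parameters in Assumption 2.1,*

$$\mathcal R^\star\ge c\,a\min\Big\{T,\ \sqrt{mT}+\frac{mT}S+\Big(\frac{m^2T^2}{\varepsilon S}\Big)^{1/3}\Big\}.$$

For $\mathcal K=[-1,1]$ and $m=a=1$, the proof uses only the losses $1\pm x$ and $0$. It therefore applies to prediction with two experts.

### 4.1 Bounds for Lipschitz loss functions in the Euclidean norm

**Theorem 4.5 (Private and lazy OCO).** *Let Assumption 2.1 hold with the Euclidean norm. Let $D$ be the diameter of $\mathcal K$ and $m=\min\{d,S\}$. If $S\le\varepsilon T/d$ or $T\ge d^3/\varepsilon^4$, then*

$$\mathcal R^\star\le\widetilde O(D)\left(\sqrt T+\frac{\sqrt m\,T}S+\Big(\frac{\sqrt m\,T^2}{\varepsilon S}\Big)^{1/3}\right).$$

*This is achieved with at most $S$ switches on every run. If in addition $\mathcal K$ is a ball, the reverse inequality holds with $cD$ in place of $\widetilde O(D)$.*

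*Proof.* Online gradient descent gives $V_n\le D\sqrt n$, so $BV_{\lceil T/B\rceil}\le D\sqrt{2TB}$. Also $\Gamma\le D\sqrt d$. We prove the upper bound in three cases.

*Case $d\le S\le\varepsilon T/d$.* Let $B_*=(\sqrt{dT}/(\varepsilon S))^{2/3}$ and $B=\max\{1,\lfloor B_*\rfloor\}$. Since $dS\le\varepsilon T\le(\varepsilon T)^2$, we have $B\le T/S$. Moreover,

$$\sqrt{TB_*}=\frac{\sqrt d\,T}{\varepsilon SB_*}=\Big(\frac{\sqrt d\,T^2}{\varepsilon S}\Big)^{1/3}\ge\frac{\sqrt d\,T^{1/3}}{\varepsilon^{2/3}},$$

where the inequality is equivalent to $S\le\varepsilon T/d$. The bound follows from Theorems 4.1 and 4.3 and Lemma 4.2.

*Case $S<d$ and $S\le\varepsilon T/d$.* Take $B=\lceil T/S\rceil$ and $\nu^2=\varepsilon^2/(32\iota S)$, and play an independent sample from $\mu_{\underline t}$ in each block. There are at most $S$ samples. They are private by Lemma 3.1(a) with $G=2$ and Lemma A.2. Lemma 3.3 gives regret $\widetilde O(D)(T/\sqrt S+\sqrt{dS}/\varepsilon)$, and the first term dominates.

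*Case $S>\varepsilon T/d$ and $T\ge d^3/\varepsilon^4$.* Apply the first case with the smaller budget $\lfloor\varepsilon T/d\rfloor\ge d$. All three terms are then $O(\sqrt T)$.

For the lower bound, the first $m$ coordinates give a ball an $(m,D/(2\sqrt m))$-cube. Either hypothesis implies $d\le\varepsilon T$, so $m^2\le\varepsilon ST$. Each of the three summands in Theorem 4.4 is therefore at most $T$, and the claim follows. ∎

**Corollary 4.6 (DP-OCO).** *Under Assumption 2.1 with the Euclidean norm and $\varepsilon T\ge1$, there is a private learner with at most $\varepsilon T$ switches and regret $\widetilde O(D\sqrt T+w(\mathcal K)\,T^{1/3}/\varepsilon^{2/3})$.*

*Proof.* Take $S=\lfloor\varepsilon T\rfloor$ and $B=\max\{1,\lfloor(\varepsilon^4T)^{-1/3}\rfloor\}\le1/\varepsilon$ in Theorem 4.1. Then use $\Gamma\le w(\mathcal K)$ and $D\le\sqrt{2\pi}\,w(\mathcal K)$. ∎

**Remark 4.7.** Corollary 4.6 contains the rate stated by Asi et al. (2024). The arXiv version of their analysis charges $O(TB^2\eta^2)$ for holding an $\eta$-stable learner fixed on batches of length $B$. That estimate cannot hold in general. For multiplicative weights on two experts, with $\eta=T^{-1/2}$ and $B=T^{1/4}$, it would give regret $O(\sqrt T)$. Yet an independent random sign on each batch forces regret $\Omega(\sqrt{TB})$. Our proofs do not use that estimate.

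### 4.2 Bounds for general norms

Let $N(g)=\max_{x,y\in\mathcal K}\langle g,x-y\rangle$. The *vector balancing constant* of the problem is

$$\mathrm{vb}=\sup_n\ \sup_{g_1,\dots,g_n\in\mathcal G}\ \min_{\sigma\in\{\pm1\}^n}N\Big(\sum_i\sigma_ig_i\Big).$$

**Theorem 4.8.** *Let Assumption 2.1 hold.*

*(a) For every $\mathcal K$ and every norm, if $d\le S\le(\varepsilon T)^{2/3}$, then*

$$\max\Big\{V_T,\ \frac{c\,\mathrm{vb}}{\log(2d)}\cdot\frac TS\Big\}\le\mathcal R^\star\le3V_T+\widetilde O\Big(\mathrm{vb}\cdot\frac T{\varepsilon S}\Big).$$

*(b) Let the norm be $\ell_p$ with $1\le p\le\infty$, let $\mathcal K$ be its unit ball, and put $v=d^{(1/2-1/p)_+}$. If $d\le S\le\varepsilon T/d$, then*

$$\mathcal R^\star=\widetilde\Theta(v)\left(\sqrt T+\frac{\sqrt d\,T}S+\Big(\frac{\sqrt d\,T^2}{\varepsilon S}\Big)^{1/3}\right).$$

*Proof.* (a) By Lemma E.1, $\Gamma=\widetilde O(\mathrm{vb})$, and there is a cube with $m\le d$ and $ma\ge c\,\mathrm{vb}/\log(2d)$. The lower bound follows from Theorem 4.4 and $\mathcal R^\star\ge V_T$. For the upper bound, use Theorem 4.1 with $B=1$ and note that $T^{1/3}/\varepsilon^{2/3}\le T/S$.

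(b) Standard mirror descent gives $V_n\le Cv\sqrt{n\log(2d)}$. The matrix $A=d^{(1/p-1/2)_+}I$ gives $\Gamma\le v\sqrt{2d\log(2d)}$. The upper bound now follows as in the first case of Theorem 4.5.

For $p\ge2$, the coordinates give a $(d,v/\sqrt d)$-cube. For $p<2$, let $H$ be a Hadamard matrix of order $m\in(d/2,d]$, acting on the first $m$ coordinates. The rows of $m^{1/p-1}H$ lie in $\mathcal G$. They map $x=m^{-1/p}H^\top z$ to $z$, and $\|x\|_p\le|z|$. This gives an $(m,1/\sqrt m)$-cube. In both cases Theorem 4.4 applies as before. ∎

## A Useful results

**Lemma A.1 (Bobkov and Ledoux, 2000, with Herbst's argument).** *Let $P$ have density proportional to $e^{-f}$ on a convex set, where $f$ is $\lambda$-strongly convex. Every $1$-Lipschitz $\phi$ satisfies $\log\mathbb E_Pe^{u(\phi-\mathbb E_P\phi)}\le u^2/(2\lambda)$ for all real $u$. In particular, $\operatorname{Var}_P\phi\le1/\lambda$.*

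**Lemma A.2 (Bun and Steinke, 2016).** *Say that a release has cost $\rho$ on a pair of inputs if its two laws satisfy $D_\alpha\le\alpha\rho$, in both directions, for all $\alpha>1$.*

- *If the log-likelihood ratio is at most $u$ in absolute value, the release has cost $u^2/2$.*
- *Adding $N(0,\varsigma^2)$ noise to numbers that differ by $u$ has cost $u^2/(2\varsigma^2)$.*
- *Costs that hold conditionally on every history add over a sequence of releases.*
- *Cost $\rho$ on all neighboring pairs implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-privacy. In particular, cost $\varepsilon^2/(16\iota)$ implies $(\varepsilon,\delta)$-privacy.*

The *Wills functional* of a compact convex set $Q\subset\mathbb R^d$ is $\mathcal W(Q)=(2\pi)^{-d/2}\int e^{-\operatorname{dist}(x,Q)^2/2}dx$.

**Lemma A.3.** *We have $\log\mathcal W(Q)\le\min\{w(Q),\,d\sqrt{w(Q)}\}$.*

The first bound is due to McMullen (1991); see also Vitale (1996). For the second, $Q$ lies in a cube of side $\sqrt{2\pi}\,w(Q)$. That cube has Wills functional $(1+w(Q))^d$, and $\log(1+u)\le\sqrt u$.

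**Lemma A.4 (Dadush et al., 2018).** *With $\mathcal G$, $N$ and $\mathrm{vb}$ as in Section 4.2,*

$$\mathrm{vb}\le C\log(2d)\max_{r\le d}\ \max_{g_1,\dots,g_r\in\mathcal G}\operatorname{vol}_r\Big(\Big\{u\in\mathbb R^r:N\Big(\sum_iu_ig_i\Big)\le1\Big\}\Big)^{-1/r}.$$

*Moreover, some invertible $A$ satisfies $\mathcal G\subseteq\{A^\top u:|u|\le1\}$ and $\mathbb EN(A^\top Z)\le C\log^{5/2}(2d)\,\mathrm{vb}$.*

## B Proof of stability of the Gibbs measures

Write (3.2) as $F_{j-1}^U=\mathcal T_jF_j^U$. The operator $\mathcal T_j$ is monotone and commutes with adding constants. The Prékopa–Leindler inequality and the joint convexity of $|x-y|^2$ show that it preserves the following relation between three functions:

$$f_0\Big(\frac{x+x'}2\Big)\le\frac{f_1(x)+f_2(x')}2\quad\text{for all }x,x'.\tag{B.1}$$

In particular, if $U$ is bounded and convex, then $F^U_j$ is finite, convex and bounded below for $j<J$.

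We begin with a single level. The first estimate below also follows from the Wasserstein lemma of Agarwal et al. (2023b) when the functions are twice differentiable.

**Lemma B.1.** *Let $f$ and $f+g$ be convex and bounded below on $\mathcal K$ or on $\mathbb R^d$, and let $g$ be $G$-Lipschitz. Let $P_f$ have density proportional to $\exp(-\beta[f(x)+|x-y|^2/(2\tau)])$ on that domain. For every $1$-Lipschitz $\phi$,*

$$|\mathbb E_{P_{f+g}}\phi-\mathbb E_{P_f}\phi|\le\tau G,\qquad D_\alpha(P_{f+g}\|P_f)\le\alpha\beta\tau G^2/2.$$

*Proof.* For $u\in[0,1]$, Lemma A.1 applies to $P_{f+ug}$ with $\lambda=\beta/\tau$. The derivative of $\mathbb E_{P_{f+ug}}\phi$ in $u$ is $-\beta\operatorname{Cov}(\phi,g)$. Its absolute value is at most $\tau G$, which proves the first bound.

Let $\psi(u)=\log\mathbb E_{P_f}e^{-u\beta g}$. On $[0,1]$ we have $\psi''(u)=\beta^2\operatorname{Var}_{P_{f+ug}}g\le\beta\tau G^2$. Hence

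$$\mathrm{KL}(P_{f+g}\|P_f)=\int_0^1u\,\psi''(u)\,du\le\beta\tau G^2/2.$$

The log-likelihood ratio is $\beta G$-Lipschitz, so Lemma A.1 gives $D_\alpha\le\mathrm{KL}+(\alpha-1)\beta\tau G^2/2$. ∎

*Proof of Lemma 3.1.* (a) We have $\nabla\mathcal T_jf(y)=(y-\mathbb E_{P_f}x)/\tau_j$. Apply Lemma B.1 to linear $\phi$ and use downward induction on $j$. This gives

$$F_j^{U+g}-F_j^U\text{ is }G\text{-Lipschitz for every }j.\tag{B.2}$$

By Lemma B.1 again, the $j$-th transitions of the two chains have divergence at most $\alpha\beta_j\tau_jG^2/2$ for every $y_{j-1}$. Summing over $j$ and using (3.1) proves (a).

(b) Let $\phi_j=F_j^{U+g}-F_j^U$, $\phi'_j=F_j^{U+g+g'}-F_j^{U+g'}$ and $e_j=\sup|\phi_j-\phi_j'|$. Then $e_J=0$. Put $f_u=F_j^U+u\phi_j$ and $f'_u=F_j^{U+g'}+u\phi_j'$, which are convex for $u\in[0,1]$. Differentiating in $u$ gives

$$\phi_{j-1}(y)=\int_0^1\mathbb E_{P_{f_u}}\phi_j\,du,\qquad\phi'_{j-1}(y)=\int_0^1\mathbb E_{P_{f'_u}}\phi'_j\,du.$$

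By (B.2), $\phi_j$ is $1$-Lipschitz, and $f'_u-f_u$ is a convex combination of two $2$-Lipschitz functions. Lemma B.1 yields $e_{j-1}\le e_j+2\tau_j$. By (3.1), $e_{j-1}\le\frac{32}{15}\tau_j$ and $e_j\le\frac2{15}\tau_j$. By (3.3), the quantity in (b) is at most $\sum_j\beta_j(e_j+e_{j-1})\le3\nu^2$. ∎

## C Analysis of Algorithm 1

*Proof of Lemma 3.2.* Consider finite martingales $X_i=X_{i-1}+\sigma_iv_i$ in $\mathcal K$, where the $\sigma_i$ are independent uniform signs and $v_i$ depends only on earlier signs. Let $\lambda=V_n/n$ and

$$H(x)=\sup_{X_0=x}\mathbb E\sum_i(\|v_i\|-\lambda)_+.$$

We claim that $H\le V_n$. Fix a martingale. Call step $i$ *long* if $\|v_i\|>\lambda$, and let $Q$ be the number of long steps. Divide the long steps into consecutive groups of $n$. Choose $g_i\in\mathcal G$ with $\langle g_i,v_i\rangle=\|v_i\|$.

Take an $n$-round learner with worst-case regret at most $V'$, where $V'>V_n$. For a fixed $b$, give it the losses $-\sigma_i\langle g_i,\cdot\rangle$ for $i$ in group $b$, padded with zeros. Membership of $i$ in the group is decided before $\sigma_i$ is drawn. So the learner's expected loss is zero, while the terminal point of the martingale has expected loss $-\mathbb E\sum_{i\in\text{group }b}\|v_i\|$. The regret is zero when the group is empty. Therefore

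$$\mathbb E\sum_{i\in\text{group }b}\|v_i\|\le V'\Pr(\text{group }b\text{ is nonempty}).$$

Sum over $b$ and let $V'\downarrow V_n$. We get $\mathbb E\sum_{i\text{ long}}\|v_i\|\le V_n\,\mathbb E\lceil Q/n\rceil\le V_n+\lambda\,\mathbb EQ$, which proves the claim.

A martingale started at $(x+y)/2$ may first step to $x$ or $y$. Hence

$$H\Big(\frac{x+y}2\Big)\ge\frac{H(x)+H(y)}2+\Big(\frac{\|x-y\|}2-\lambda\Big)_+.$$

A bounded midpoint-concave function is concave, so $\Psi_n=V_n-H$ has the required properties. ∎

**Lemma C.1.** *There is a depth $J$, depending only on $\mathcal K$, $T$ and $\nu$, such that every convex $T$-Lipschitz function $L$ on $\mathcal K$ satisfies*

$$F(L)-F(0)\le\min_{\mathcal K}L+32\Lambda w/\eta.$$

*Proof.* We bound $F^L_j$ above by a squared distance to a point, and $F^0_j$ below by a squared distance to $\mathcal K$.

*The last level.* Let $x^*$ minimize $L$ and put $\zeta=16^{-J}$. Let $u$ be the centroid of $\mathcal K'=(1-\zeta)x^*+\zeta\mathcal K$, and put $a_0=-\beta_J^{-1}\log\operatorname{vol}\mathcal K$. Directly from (3.2),

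$$F^0_{J-1}(y)\ge a_0+\frac{\operatorname{dist}(y,\mathcal K)^2}{2\tau_J}.$$

Restricting the integral to $\mathcal K'$ and using Jensen's inequality gives

$$F^L_{J-1}(y)\le a_0+\frac{|y-u|^2}{2\tau_J}+L(x^*)+\mathrm{err},\qquad\mathrm{err}=\zeta TD+\frac{\zeta^2D^2}{2\tau_J}+\frac{d\log(1/\zeta)}{\beta_J}.$$

Since $\tau_J\ge32^{-J}\eta w$ and $\beta_J\ge8^J\eta/w$, the error tends to zero as $J\to\infty$. Fix $J$ so that $\mathrm{err}\le w/\eta$.

*The other levels.* For $1\le j<J$, write $\beta=\beta_j$, $\tau=\tau_j$ and $\bar\tau=\sum_{i>j}\tau_i$. For every $v$,

$$\frac{|x-v|^2}{2\bar\tau}+\frac{|x-y|^2}{2\tau}=\frac{|y-v|^2}{2(\bar\tau+\tau)}+\frac{\bar\tau+\tau}{2\bar\tau\tau}\Big|x-\frac{\bar\tau y+\tau v}{\bar\tau+\tau}\Big|^2.$$

First take $v=u$. Then minimize over $v\in\mathcal K$, bounding the two terms on the right separately. Integrating in $x$ gives

$$\begin{aligned}\mathcal T_j\Big[\frac{|\cdot-u|^2}{2\bar\tau}\Big](y)&=a_j+\frac{|y-u|^2}{2(\bar\tau+\tau)},\\ \mathcal T_j\Big[\frac{\operatorname{dist}(\cdot,\mathcal K)^2}{2\bar\tau}\Big](y)&\ge a_j+\frac{\operatorname{dist}(y,\mathcal K)^2}{2(\bar\tau+\tau)}-\frac{\log\mathcal W(\varrho_j\mathcal K)}{\beta}.\end{aligned}$$

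The constant $a_j=-\frac d{2\beta}\log\frac{2\pi\bar\tau\tau}{\beta(\bar\tau+\tau)}$ is the same in both lines. By (3.1),

$$\varrho_j^2=\frac{\beta\tau}{\bar\tau(\bar\tau+\tau)}\le\frac{32\beta}\tau=\frac{32}{\gamma_j^2}.$$

Lemma A.3 and $d\le4^{j_0}$ now give

$$\frac{\log\mathcal W(\varrho_j\mathcal K)}{\beta_j}\le\frac{6w}{\eta_j}\min\{1,d\,4^{-j}\}\le\frac{6w}\eta\,2^{-(j-j_0)_+}.$$

These terms sum to at most $6\Lambda w/\eta$.

*Conclusion.* Apply $\mathcal T_{J-1},\dots,\mathcal T_1$ to both bounds and evaluate at $y_0\in\mathcal K$. The constants $a_j$ cancel, leaving

$$F(L)-F(0)\le L(x^*)+\frac{(6\Lambda+1)w}\eta+\frac{D^2}{2\tau_1}.$$

The lemma follows because $D^2/(2\tau_1)\le16\pi w/\eta$ and $\Lambda\ge2$. ∎

*Proof of Lemma 3.3.* Let $U=U_t$ at the start of a block. Let $g$ be the block's total loss, which is $B$-Lipschitz for $\|\cdot\|$. By Lemma 3.2, the functions $U-BV_n/n$, $U+g$ and $U-g$ satisfy (B.1). Hence

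$$F(U)-BV_n/n\le\tfrac12\big(F(U+g)+F(U-g)\big).$$

Jensen's inequality gives $\mathcal T_j(f+\phi)\le\mathcal T_jf+\mathbb E_{P_f}\phi$ for bounded $\phi$. Iterating over the levels, $F(U-g)\le F(U)-\mathbb E_{\mu^U}g(y_J)$. Together these inequalities give

$$\mathbb E_{\mu^U}g(y_J)\le F(U+g)-F(U)+2BV_n/n.$$

Sum over the $n$ blocks and put $L=\sum_tl_t$. The total loss is at most $F(B\Psi_n+L)-F(B\Psi_n)+2BV_n$. By monotonicity, this is at most $F(L)-F(0)+3BV_n$. Lemma C.1 completes the proof. ∎

**Lemma C.2 (Marginal laws).** *The path played in round $t\le T$ has a law within total variation distance $7/T$ of $\mu_{\underline t}$.*

*Proof.* We may assume that $t=t_b$ starts a block, in an epoch that starts at round $s$.

*The selection probability.* Condition on $Y^\pm$. By (4.2), the algorithm plays $Y^+$ with probability

$$\mathbb Ep^++\sum_{i<b}\theta_i=\pi_t+(\mathbb Ep^+-\pi_{t_1}).$$

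At the start of the phase, $\hat\pi-\pi_{t_1}$ is a centered Gaussian with variance at most $1/(128\iota)$. It exceeds $1/8$ in absolute value with probability at most $2e^{-\iota}\le1/T$. Outside this symmetric event, $p^+=\hat\pi$. Thus $|\mathbb Ep^+-\pi_{t_1}|\le1/T$.

*Selection with probability $\pi_t$.* For every test function $\phi$ with values in $[0,1]$, independence of the two samples gives

$$\mathbb E\big[\pi_t\phi(Y^+)+(1-\pi_t)\phi(Y^-)\big]=\mathbb E_{\mu_s}[\phi\,r_t]+(1-\mathbb E_{\mu_s}r_t)\,\mathbb E_{\mu_s}\phi.$$

This differs from $\mathbb E_{\mu_t}\phi$ by at most $2\,\mathbb E_{\mu_s}|r_t-\mu_t/\mu_s|$. Let $E_i=\{|\log(\mu_{i+1}/\mu_i)|>\kappa\}$ and $E=\bigcup_{s\le i<t}E_i$. Outside $E$ we have $r_t=\mu_t/\mu_s$, and $r_t\le2$ everywhere. So the difference is at most $4\mu_s(E)+2\mu_t(E)$.

*Clipping is rare.* Apply Lemma 3.1(a) with order $1/\nu$ in one direction and order $1+1/\nu$ in the other. This gives $\mathbb E_{\mu_i}(\mu_{i+1}/\mu_i)^{\pm1/\nu}\le e$. By Markov's inequality,

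$$\mu_i(E_i)\le2e\cdot e^{-4\iota}\le2e\,(2T)^{-4}.$$

For $u\in\{s,t\}$, the same lemma gives $D_2(\mu_u\|\mu_i)\le(kM\nu)^2\le\log2$. By Cauchy–Schwarz, $\mu_u(E_i)\le\sqrt{2\mu_i(E_i)}\le T^{-2}$. Hence $\mu_u(E)\le1/T$, and the errors add up to at most $7/T$. ∎

*Proof of Theorem 4.1.* Each loss varies by at most $D\le\sqrt{2\pi}\,w$ over $\mathcal K$. Lemmas 3.3 and C.2 give

$$\mathcal R_T\le3BV_n+32\Lambda^{3/2}w/\nu+7D.$$

Substitute the value of $\nu$, and use $w\le2\Gamma$, $M\le3T/S$ and $h\le3T/(SB)$. ∎

## D Privacy analysis

*Proof of Theorem 4.3.* Fix two loss sequences that differ only in round $t_0$, and mark quantities of the second by primes. We bound the cost, in the sense of Lemma A.2, of releasing all samples $Y^\pm$, all itineraries and all values of $\hat\pi$. The plays are a function of these releases. Each bound below is conditional on the earlier releases.

*Sensitivity.* For $t<t_0$ we have $z_t=z_t'$. For $t=t_0$, clipping gives $|z_t-z'_t|\le2\kappa$. For $t>t_0$, Lemma 3.1(b) with $g=l_t$ and $g'=l'_{t_0}-l_{t_0}$ gives $|z_t-z_t'|\le3\nu^2\le\kappa^2$. These bounds hold at every path.

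An epoch has at most $1/(16\kappa)$ rounds. Therefore $|\log r_t-\log r'_t|\le3\kappa$ and $|r_t-r'_t|\le4\kappa$. The increment $r_{t+1}-r_t=r_t(e^{z_t}-1)$ thus changes by at most $8\kappa^2+2|z_t-z'_t|$. Consequently

$$|(\pi_{t+1}-\pi_t)-(\pi'_{t+1}-\pi'_t)|\le10\kappa^2+4\kappa\,\mathbf 1\{t=t_0\}.\tag{D.1}$$

For a given phase, let $\chi$ be $1$ if it contains $t_0$ and $0$ otherwise.

*Samples.* By Lemma 3.1(a) with $G=2$, the two samples of an epoch cost $4\nu^2\le\kappa^2$.

*Itineraries.* The earlier releases determine $p^\pm$. By (D.1), $\max_b|\theta_b-\theta_b'|\le10B\kappa^2+4\kappa\chi$. The lower bounds in (4.2) show that every itinerary has absolute log-likelihood ratio at most

$$8h\max_b|\theta_b-\theta_b'|\le80M\kappa^2+32h\kappa\chi.$$

The cost is at most $C(M^2\kappa^4+h^2\kappa^2\chi)$.

*Updates of $\hat\pi$.* By (D.1), $\sum_b\theta_b$ changes by at most $10M\kappa^2+4\kappa\chi$. The cost is at most $Ck\iota(M^2\kappa^4+\kappa^2\chi)$.

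*Total.* Since $kM\kappa\le1$, the terms without $\chi$ sum to at most $C\iota\kappa^2$ in each epoch. There are at most $1+32\kappa T$ epochs. The terms with $\chi$ occur once, and $k\kappa\le1/M\le\varepsilon$ because $S\le\varepsilon T$. The total cost is therefore at most

$$C\big(\iota\kappa^2+\iota T\kappa^3+h^2\kappa^2+\iota\varepsilon\kappa\big)\le4Cc_0\,\varepsilon^2/\iota.$$

For small enough $c_0$ this is at most $\varepsilon^2/(16\iota)$, and Lemma A.2 applies. ∎

## E Lower bounds

The instance below repeats a random loss over each block, as in the non-private bounds of Geulen et al. (2010) and Sherman and Koren (2021). The new step is (E.2), which applies group privacy on the event that a switch occurs.

*Proof of Theorem 4.4.* Let the cube be $z+[-a,a]^m$. Fix an integer $1\le B\le T/m$, and put $n=\lfloor T/(mB)\rfloor\ge T/(2mB)$. Assign $n$ blocks of length $B$ to each $i\le m$. For each such block, draw an independent uniform sign $\sigma$ and use the loss

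$$l(x)=|\langle g_i,x\rangle-z_i-\sigma a|$$

in all its rounds. The remaining rounds have zero loss. Define the *gain* of a strategy as $amnB$ minus its total loss.

*The comparator.* Some point of $\mathcal K$ satisfies $\langle g_i,x\rangle=z_i\pm a$ with the majority sign for every $i$. A sum of $n$ uniform signs has expected absolute value at least $\sqrt{n/2}$. So the best fixed point has expected gain at least

$$amB\sqrt{n/2}\ge\frac a2\sqrt{mTB}.\tag{E.1}$$

*The learner.* Fix a private $S$-lazy learner and a block with first round $s$, index $i$ and sign $\sigma$. Let $u_t$ be $(\langle g_i,x_t\rangle-z_i)/a$ clipped to $[-1,1]$. Then $l(x_t)\ge a(1-\sigma u_t)$.

Since $u_s$ is independent of $\sigma$, the expected gain in the block is at most $a\,\mathbb E[\sigma\Phi]$, where $\Phi=\sum_{t\in\text{block}}(u_t-u_s)$. Let $E$ be the event that the learner switches inside the block. Then $|\Phi|\le2B\,\mathbf 1_E$, and the probabilities of these events sum to at most $S$ over the blocks. Hence the total expected gain is at most $2aBS$. If $B=1$, it is at most $0$.

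Now suppose that $\varepsilon B\le1$. Condition on all other signs. Let $P_\pm$ be the law of the plays given $\sigma=\pm1$, and let $\bar P=(P_++P_-)/2$. The two inputs differ in $B$ rounds, so group privacy gives, for every event $E'$,

$$P_\pm(E')-P_\mp(E')\le(e^{\varepsilon B}-1)P_\mp(E')+eB\delta.$$

Split $E$ into the part where $P_+\ge P_-$ and the part where $P_+<P_-$. On each part, the smaller measure is at most $\bar P$. Therefore

$$\mathbb E[\sigma\Phi\mid\text{other signs}]=\frac12\int\Phi\,d(P_+-P_-)\le B\big(2\varepsilon B\,\bar P(E)+2eB\delta\big).\tag{E.2}$$

Average over the other signs and sum over the at most $T/B$ blocks. Since $\delta T\le\varepsilon$, the total expected gain is at most

$$a\,(2\varepsilon B^2S+2e\varepsilon B)\le8a\varepsilon B^2S.$$

This bound also holds when $\varepsilon B>1$, because it then exceeds $2aBS$.

*The block length.* Comparing with (E.1), the expected regret is at least $\frac a4\sqrt{mTB}$ whenever

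$$B\le B_*:=\max\Big\{1,\ \frac{mT}{64S^2},\ \Big(\frac{\sqrt{mT}}{32\varepsilon S}\Big)^{2/3}\Big\}.$$

Take $B=\lfloor\min\{T/m,B_*\}\rfloor$. Then

$$\sqrt{2mTB}\ge\min\Big\{T,\ \max\Big\{\sqrt{mT},\ \frac{mT}{8S},\ \Big(\frac{m^2T^2}{32\varepsilon S}\Big)^{1/3}\Big\}\Big\}.$$

Some fixed choice of signs has at least the average regret, which proves the theorem. ∎

The last lemma obtains a cube from a lower bound on volume. The argument is a variant of Vershynin's (2005) theorem on cells in coordinate projections.

**Lemma E.1.** *We have $\Gamma\le C\log^{5/2}(2d)\,\mathrm{vb}$. Moreover, $\mathcal K$ has an $(m,a)$-cube with $m\le d$ and $ma\ge c\,\mathrm{vb}/\log(2d)$.*

*Proof.* The matrix $A$ of Lemma A.4 satisfies $\|x\|\le|Ax|$ and $w(A\mathcal K)=\frac12\mathbb EN(A^\top Z)$. This proves the first claim.

For $r\le d$ and $g_1,\dots,g_r\in\mathcal G$, let $P=\{(\langle g_i,x\rangle)_{i\le r}:x\in\mathcal K\}$. Let $\omega$ be the maximum of $r\operatorname{vol}(P)^{1/r}$ over all such choices.

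The set in Lemma A.4 is the polar of $P-P$. A symmetric convex body $Q\subset\mathbb R^r$ satisfies $\operatorname{vol}(Q)\operatorname{vol}(Q^\circ)\ge(c/r)^r$ (Bourgain and Milman, 1987). Also $\operatorname{vol}(P-P)\le4^r\operatorname{vol}(P)$ (Rogers and Shephard, 1957). Thus $\mathrm{vb}\le C\log(2d)\,\omega$.

Take a maximizing $P$ and put $b=\omega/(4er)$. For a compact convex set $Q$ and a coordinate $i$, considering chords parallel to $e_i$ gives

$$\operatorname{vol}(Q)\le\operatorname{vol}\big(Q\cap(Q-be_i)\big)+b\operatorname{vol}(Q_{-i}),$$

where $Q_{-i}$ is the projection that deletes coordinate $i$. Start from $P$ and apply this for $i=1,\dots,r$ to every set produced so far. We obtain sets $Q_I\subset\mathbb R^I$, for $I\subseteq\{1,\dots,r\}$, with

$$\operatorname{vol}(P)\le\sum_Ib^{\,r-|I|}\operatorname{vol}(Q_I),\qquad Q_I+[0,b]^I\subseteq P_I.$$

Here $P_I$ is the projection of $P$ onto the coordinates in $I$, and a point has zero-dimensional volume $1$.

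Write $m=|I|$. By maximality, $\operatorname{vol}(Q_I)\le(\omega/m)^m$, where the right side is read as $1$ for $m=0$. Divide by $\operatorname{vol}(P)=(\omega/r)^r$ and use $(r/m)^m\le e^{r-m}$. This gives

$$1\le\sum_{I:\,Q_I\ne\emptyset}4^{-(r-|I|)}.$$

The sum has at most $2^r$ terms, so some nonempty $Q_I$ has $m\ge r/2$. Hence $\mathcal K$ has an $(m,b/2)$-cube, and $mb/2\ge\omega/(16e)$. ∎
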